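# Switching at Crossings: An Elementary Proof that Minibatch Couplings Straighten Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Multisample Flow Matching pairs noise with data by solving optimal transport on minibatches. Pooladian et al. (2023) showed that, as the batch size grows, (i) the optimal training objective vanishes, (ii) the flow becomes straight, and (iii) its transport cost becomes optimal. We give a self-contained proof that uses no theorem from optimal transport or partial differential equations. It rests on a counting argument and on one operation: a particle switches to a random line through its current position. One switch gives (i). Repeated switching constructs the flow, and an identity of Liu et al. (2022) then gives (ii) and (iii). Finite second moments replace the original assumptions of bounded supports, a source density, and a continuous optimal map.

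## 1. Introduction

Flow Matching (Lipman et al., 2023; Liu et al., 2022) learns a vector field by regression on line segments that join noise samples to data samples. Where segments cross, the regression target is ambiguous and the learned trajectories can bend. Pooladian et al. (2023) and Tong et al. (2023) reduce crossings by matching the samples optimally within batches of size $k$.

The main theorem of Pooladian et al. (Theorem 4.2, stated in full as Theorems D.2 and D.4) justifies this as $k\to\infty$. Its proof shows that the batch plans converge to the optimal plan, establishes continuity of the limiting vector field, and compares vector fields through a second transport problem between plans.

A shorter route can be assembled from other work (Section 5). It rests on two substantial results: the superposition principle for the continuity equation, and the convergence of empirical measures in Wasserstein distance.

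**Contributions:** We prove the whole theorem without invoking either result.

- A three-line computation bounds the objective at each time by the excess cost of the coupling (Lemma 3.1).
- An Euler scheme with sampled velocities shows that the flow has the right marginals, with no regularity assumption on the vector field (Lemma 3.2).
- Counting samples in finitely many cells shows that the excess cost vanishes (Lemma 4.1).

Part (i) needs only the first and third steps. The identity that finishes (ii) and (iii) is known, and our simplification lies in the proofs of its inputs.

## 2. Preliminaries

### 2.1 Optimal Transport

Throughout, $q_0$ and $q_1$ are probability measures on $\mathbb R^d$ with finite second moments. A *coupling* is a joint distribution $q$ with these marginals. We write

$$C(q)=\mathbb E_q\|x_1-x_0\|^2,\qquad W=W_2^2(q_0,q_1)=\inf_q C(q).$$

This definition is all that we need from optimal transport.

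### 2.2 Flow Matching

Fix a coupling $q$ with cost $C=C(q)$, and draw $(x_0,x_1)\sim q$. Put $v=x_1-x_0$ and $x_t=x_0+tv$, and let $p_t$ be the law of $x_t$. Thus $p_0=q_0$ and $p_1=q_1$.

The *Joint CFM objective* of a vector field $w$ is $\int_0^1\mathbb E\|w_t(x_t)-v\|^2dt$. It is minimized by the *marginal vector field* $u$, which is any Borel field with $u_t(x_t)=\mathbb E[v\mid x_t]$ for almost every $t$. Set $L_t=\mathbb E\|v-\mathbb E[v\mid x_t]\|^2$. Conditional expectation is an orthogonal projection, so the optimal value is

$$L=\int_0^1L_t\,dt=C-\int_0^1\mathbb E\|u_t(x_t)\|^2dt. \tag{1}$$

### 2.3 Flows and Straightness

A *trajectory* is a continuous path $z$ satisfying

$$z_t=z_0+\int_0^t u_s(z_s)\,ds\qquad\text{for all }t\in[0,1]. \tag{2}$$

We say that *the flow is defined* if exactly one trajectory $t\mapsto\psi_t(x)$ starts from $q_0$-almost every $x$. Pooladian et al. presuppose this when they define $\psi$ as the solution of the ODE. The kinetic energy, transport cost, and straightness of the flow are

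$$K=\int_0^1\mathbb E\|u_t(\psi_t(x_0))\|^2dt,\qquad M=\mathbb E\|\psi_1(x_0)-x_0\|^2,\qquad S=K-M.$$

## 3. Flow Matching with Switched Velocities

Consider a particle at $x_t$ with velocity $v$. To *switch* at time $t$ is to replace $v$ by a fresh draw $v'$ from the conditional law of $v$ given $x_t$. The pair $(x_t,v')$ has the same law as $(x_t,v)$. So a switch changes the path of the particle but leaves its distribution at every time unchanged.

**One switch.** The switched particle still ends with law $q_1$. Its path has a corner, and cutting that corner gives a cheaper coupling. The saving cannot exceed $C-W$.

**Lemma 3.1.** *For every coupling and every $t\in(0,1)$,*

$$2t(1-t)\,L_t\le C-W.$$

**Many switches.** If the particle switches often, its velocities average to their conditional mean $u$, while its law remains exactly $p_t$.

**Lemma 3.2.** *For every coupling there is a random trajectory $z$ with $z_t\sim p_t$ for all $t\in[0,1]$. In particular, if the flow is defined, then $\psi_t(x_0)\sim p_t$.*

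The proofs are in Appendices A.1 and A.2.

## 4. Multisample Flow Matching in the Large-Batch Limit

Let $(x_0^{(i)})_{i\ge1}$ and $(x_1^{(i)})_{i\ge1}$ be independent i.i.d. sequences with laws $q_0$ and $q_1$. A *matching rule* measurably assigns a doubly stochastic $k\times k$ matrix $\pi$ to their first $k$ terms. Define

$$q^k=\frac1k\sum_{i,j=1}^k\pi(i,j)\,\delta_{(x_0^{(i)},x_1^{(j)})},\qquad q^{(k)}=\mathbb E\,q^k .$$

The marginals of $q^k$ are the two empirical measures, whose expectations are $q_0$ and $q_1$. Hence $q^{(k)}$ is a coupling. A superscript $k$ on $C,L,u,\psi,K,M,S$ refers to this coupling.

We treat two kinds of rule.

- **(a) BatchOT.** The matrix $\pi$ is a permutation matrix of least quadratic cost.
- **(b) Consistent rules.** Almost surely, $q^k$ converges weakly to a fixed coupling $q^*$ with $C(q^*)=W$.

Case (b) is assumption (A3) of Pooladian et al., under which their appendix states the result. Case (a) is proved directly, without passing through (b).

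**Lemma 4.1.** *In both cases, $C^k\to W$ as $k\to\infty$.*

The three lemmas give the main theorem.

**Theorem 4.2.** *Let $q_0,q_1$ have finite second moments, and let the matching rule satisfy (a) or (b). Then, as $k\to\infty$:*

*(i) The optimal Joint CFM value $L^k$ tends to $0$. So does $L_t^k$ for every $t\in(0,1)$.*

*If the flows $\psi^k$ are defined, then also:*

*(ii) The straightness $S^k$ tends to $0$.*

*(iii) We have $K^k\ge M^k\ge W_2^2(q_0,q_1)$, and both $K^k$ and $M^k$ tend to $W_2^2(q_0,q_1)$.*

The proof is in Appendix A.4. The statement contains every conclusion of Theorems 4.2, D.2 and D.4 of Pooladian et al., without their assumptions (A1) and (A2). Uniqueness of trajectories serves only to give $\psi^k$ a meaning. Without it, the same proof gives (ii) and (iii) for the random trajectories of Lemma 3.2.

## 5. Related Work

Liu et al. (2022, proof of Theorem 3.7) found the identity $C-M=L+S$ and used it to study repeated rectification. Chambolle and Hertrich (2026, Corollary 3) obtain $M\le K\le C$ for arbitrary couplings from the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1).

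Chen and Levine (2026, Propositions 4.9 and 4.13) prove $L^k\le C^k-W\to0$ under finite second moments, so the convergence of $L^k$ is already known in this generality. By (1), their inequality is the lower bound of Benamou and Brenier (2000) for the pair $(p_t,u_t)$. Boïté et al. (2026) study the convergence of $q^{(k)}$ and of its cost. For a Gaussian source and a finitely supported target, they show that the flow is defined and prove $M^k-W=O(1/k)$.

Combining these works gives the shortest earlier route to Theorem 4.2 that we know. The table lists what each route relies on.

| Step | Pooladian et al. | Combined route | This paper |
|---|---|---|---|
| Batches become optimal | Varadarajan's theorem, stability of optimal plans | Empirical convergence in $W_2$, triangle inequality for $W_2$ | Counting |
| Objective vanishes | Brenier map, non-crossing, continuity of the optimal field | Benamou–Brenier or superposition | One switch |
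| Flow has marginals $p_t$ | Quoted from Lipman et al. | Continuity equation, superposition | Many switches, Prokhorov's theorem |
| Straightness and cost | Transport between plans, comparison of fields | Identity of Liu et al. | The same identity |

The combined route is brief if its inputs are quoted. Our claim of simplicity concerns the proof together with those inputs. For example, the proof of superposition in Ambrosio et al. mollifies the continuity equation, solves the regularized ODE, identifies its marginals through a uniqueness theorem for the PDE, and passes to a limit. Switching has exact marginals by construction, so it replaces the first three steps with one variance estimate.

### 5.1 Origins of the Arguments

Lemma 3.1 is an averaged, quantitative form of Monge's observation that crossing paths can be shortened (see Villani, 2009, Chapter 8). We have not seen this form elsewhere.

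That sampling the conditional velocity preserves the marginals appears in Zhang et al. (2025) and Shaul et al. (2025). The latter also relate small sampled steps to Flow Matching under regularity assumptions. Here a randomly shifted time grid lets the same scheme handle Borel fields. The statement of Lemma 3.2 is a special case of the superposition principle, and our passage to the limit follows Ambrosio et al.

Matching samples within cells, as in Lemma 4.1, is a one-scale version of a classical device (Dudley, 1969).

## 6. Conclusion

The large-batch behavior of Multisample Flow Matching is controlled by the excess cost $C^k-W$. Switching shows that this number bounds the objective, the straightness, and the suboptimality of the flow. Counting shows that it tends to zero. The optimal map never enters, which is why no assumption on it is needed.

## A. Theorems and proofs

**Tools.** Beyond basic measure theory, the law of large numbers, and the Arzelà–Ascoli theorem, we use two facts about probability measures on a Polish space.

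- *Prokhorov's theorem.* A tight sequence has a weakly convergent subsequence.
- *The portmanteau inequality.* If $\mu_n\to\mu$ weakly and $f\ge0$ is continuous, then $\int f\,d\mu\le\liminf_n\int f\,d\mu_n$.

### A.1 Proof of Lemma 3.1

Let $v'$ be a conditionally independent copy of $v$ given $x_t$, so that $\mathbb E\|v-v'\|^2=2L_t$. The point $y=x_t+(1-t)v'$ has the same law as $x_t+(1-t)v=x_1$. Hence the law of $(x_0,y)$ is a coupling. Since $y-x_0=tv+(1-t)v'$,

$$
\begin{aligned}
W\le\mathbb E\|tv+(1-t)v'\|^2
&=t\,\mathbb E\|v\|^2+(1-t)\,\mathbb E\|v'\|^2-t(1-t)\,\mathbb E\|v-v'\|^2\\
&=C-2t(1-t)L_t.\qquad\square
\end{aligned}
$$

### A.2 Proof of Lemma 3.2

**The scheme.** Let $\kappa(t,x)$ be a regular conditional law of $v$ given $(t,x_t)$, where $t$ is an independent uniform time. For almost every $t$, this is the conditional law of $v$ given $x_t$, with mean $u_t(x_t)$.

Fix $n$ and draw $\theta$ uniformly from $(0,1)$, independently of $(x_0,x_1)$. Put $\tau_j=(j+\theta)/n$ for $0\le j<n$, and $\tau_n=1$. Almost surely, none of $\tau_0,\dots,\tau_{n-1}$ lies in the exceptional null set of times.

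Start a particle $z^n$ at $x_0$ with velocity $v$. At each time $\tau_j$ with $j<n$, give it a fresh velocity $v_j\sim\kappa(y_j)$, where $y_j=(\tau_j,z^n_{\tau_j})$. Between switches, keep the velocity constant.

Given $\theta$, the position and velocity of the particle at any time $t$ have the joint law of $(x_t,v)$. Indeed, this holds at time $0$, and both straight motion and switching preserve it. Therefore

$$z^n_t\sim p_t,\qquad \mathbb E\int_0^1\|\dot z^n_t\|^2dt=C.$$

By Arzelà–Ascoli, the absolutely continuous paths with $\|z_0\|^2+\int_0^1\|\dot z_t\|^2dt\le B$ form a relatively compact subset of $C([0,1];\mathbb R^d)$. Markov's inequality then shows that the laws of $z^n$ are tight. So a subsequence converges in law to a random continuous path $z$, and $z_t\sim p_t$ for every $t$.

**The limit is a trajectory.** Fix $t$ and $\varepsilon>0$. By (1), $u$ is integrable against $p_s(dx)\,ds$. So there is a bounded field $w$, Lipschitz in $(s,x)$, with

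$$\int_0^1\mathbb E\|u_s(x_s)-w_s(x_s)\|\,ds\le\varepsilon. \tag{3}$$

Write $R_w(z)=z_t-z_0-\int_0^tw_s(z_s)\,ds$. Let $I_j=[\tau_j,\tau_{j+1}]\cap[0,t]$, which has length $|I_j|\le1/n$. Then

$$R_w(z^n)=\sum_{j<n}|I_j|\,\big(v_j-u(y_j)\big)+\sum_{j<n}|I_j|\,\big(u(y_j)-w(y_j)\big)+r_n,$$

where

$$r_n=\int_0^{t\wedge\tau_0}\big(v-w_s(z_s^n)\big)ds+\sum_{j<n}\int_{I_j}\big(w(y_j)-w_s(z^n_s)\big)ds.$$

We bound the three terms in turn.

1. Given $\theta$, the vectors $v_j-u(y_j)$ are martingale differences with second moments at most $C$. So the first sum has second moment at most $C/n$.
2. The time $\tau_j$ is uniform on $[j/n,(j+1)/n]$, and $z^n_{\tau_j}\sim p_{\tau_j}$ given $\theta$. So the second sum has expected norm at most the integral in (3).
3. On $I_j$ we have $\|w(y_j)-w_s(z_s^n)\|\le\operatorname{Lip}(w)(1+\|v_j\|)/n$. Also $\tau_0\le 1/n$, and each velocity has conditional second moment $C$ given $\theta$. So $\mathbb E\|r_n\|=O(1/n)$.

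The functional $R_w$ is continuous on path space, so the portmanteau inequality gives $\mathbb E\|R_w(z)\|\le\varepsilon$. Since $z_s\sim p_s$, a second use of (3) gives $\mathbb E\|R_u(z)\|\le2\varepsilon$.

As $\varepsilon$ is arbitrary, (2) holds almost surely at each rational $t$. The function $s\mapsto u_s(z_s)$ is almost surely integrable, so both sides of (2) are continuous and it holds at all $t$.

Finally, suppose the flow is defined. For $q_0$-almost every $x$, the conditional law of $z$ given $z_0=x$ is concentrated on the single trajectory starting at $x$. Thus $\psi$ is measurable up to a $q_0$-null set, and $\psi_t(z_0)=z_t\sim p_t$. $\square$

### A.3 Proof of Lemma 4.1

Since $q^{(k)}$ is a coupling, $C^k\ge W$. It remains to prove $\limsup_k C^k\le W$.

**Case (a).** Fix a coupling $\gamma$ and $\varepsilon>0$. Choose a Borel map $h:\mathbb R^d\to\mathbb R^d$ with finite range such that $\mathbb E_{q_1}\|x_1-h(x_1)\|^2\le\varepsilon^2$. Let $D$ be the diameter of its range.

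Draw $(a_i,b_i)_{i\le k}$ i.i.d. from $\gamma$ and, independently, $(b'_i)_{i\le k}$ i.i.d. from $q_1$. Then $(a_i)$ and $(b'_i)$ have the joint law of the two batches.

Let $\sigma$ be the lexicographically first permutation that maximizes the number of indices with $h(b_i)=h(b'_{\sigma(i)})$. Let $f_y$ and $f'_y$ be the relative frequencies of the value $y$ among the $h(b_i)$ and the $h(b'_i)$. The fraction of mismatched indices is

$$\rho_k=1-\sum_y\min(f_y,f'_y).$$

By the law of large numbers, $f_y$ and $f'_y$ both tend to $q_1(h=y)$. The sum is finite and $0\le\rho_k\le1$, so $\mathbb E\rho_k\to0$.

BatchOT costs no more than $\sigma$. Apply the triangle inequality for the norm $(\mathbb E\,\frac1k\sum_i\|\xi_i\|^2)^{1/2}$ along the chain

$$a_i\ \to\ b_i\ \to\ h(b_i)\ \to\ h(b'_{\sigma(i)})\ \to\ b'_{\sigma(i)}.$$

In the last step, $\sigma$ only reorders the sum. We obtain

$$\sqrt{C^k}\le\sqrt{C(\gamma)}+\varepsilon+D\sqrt{\mathbb E\rho_k}+\varepsilon.$$

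Let $k\to\infty$, then let $\varepsilon\to0$, and take the infimum over $\gamma$.

**Case (b).** Put $m=2\,\mathbb E_{q_0}\|x_0\|^2+2\,\mathbb E_{q_1}\|x_1\|^2$. By the parallelogram law, every coupling satisfies $C(q)=m-\int\|x_0+x_1\|^2dq$. The portmanteau inequality and Fatou's lemma give

$$m-W=\int\|x_0+x_1\|^2dq^*\le\liminf_k\,\mathbb E\int\|x_0+x_1\|^2dq^k=m-\limsup_kC^k.\qquad\square$$

### A.4 Proof of Theorem 4.2

**Convergence of the objective.** By Lemmas 3.1 and 4.1, for each $t\in(0,1)$,

$$0\le L^k_t\le\frac{C^k-W}{2t(1-t)}\longrightarrow0.$$

Also $L_t^k\le C^k$, which is bounded in $k$. Dominated convergence gives $L^k\to0$, proving (i).

**Convergence of the straightness and the transport cost.** By Lemma 3.2, $\psi_t^k(x_0)$ has the law of $x_t$ under $q^{(k)}$. At $t=1$, this says that the law of $(x_0,\psi^k_1(x_0))$ is a coupling, so $M^k\ge W$. Together with (1), it also gives $K^k=C^k-L^k$. Jensen's inequality, applied to $\psi^k_1(x_0)-x_0=\int_0^1u^k_t(\psi^k_t(x_0))\,dt$, gives $M^k\le K^k$. Altogether,

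$$W\le M^k\le K^k=C^k-L^k\le C^k\longrightarrow W.$$

This proves (iii). It also gives $S^k=K^k-M^k\to0$, which is (ii). $\square$
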